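\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ABBL}{AB\bar B\bar L}
\newcommand{\HSb}{\mathrm{HS}_{\Box}}
\newcommand{\HSd}{\mathrm{HS}_{\Diamond}}
\newcommand{\Fww}{\mathbf{F}_{\omega^\omega}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\inw}{\mathrm{in}}
\newcommand{\outw}{\mathrm{out}}
\newcommand{\lett}{\mathrm{alph}}

\title{Boxes or Diamonds: How Far the Interval Temporal Logic $\ABBL$ Extends over Strongly Discrete Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Shoham's interval temporal logic HS has a box and a diamond for each of Allen's relations. Its fragment $\ABBL$ is EXPSPACE-complete over strongly discrete linear orders, and it is a maximal decidable fragment when a box and its diamond are always added together. We add them separately, to formulas in negation normal form, and classify the $2^{14}$ resulting extensions (point-intervals are excluded throughout). Over finite orders, exactly two of them are maximal decidable. One has all the missing boxes. The other has all the missing diamonds and the box $[\bar A]$, and it properly contains the maximal decidable HS fragment $AB\bar B\bar A$. Both refer to every Allen relation, and both are complete for the hyper-Ackermannian class $\Fww$. The upper bound for diamonds rests on a well-quasi-order on words that is finer than the subword order. Over any class of strongly discrete orders with an infinite member, on the contrary, each single missing operator causes undecidability, except for $[\bar A]$, which can be eliminated. Over the natural numbers we determine the exact degree of each undecidable extension.
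\end{abstract}

\section{Introduction}

In an interval temporal logic, a formula is true or false of a period of time. The reference system is the logic HS of Halpern and Shoham~\cite{HS}, whose modalities are given by Allen's relations~\cite{Allen}: $A$ (meets), $B$ (begins), $E$ (ends), $D$ (during), $O$ (overlaps), $L$ (later), and their inverses. HS is undecidable, and over discrete orders so are the logics of $D$ alone~\cite{MM} and of $O$ alone~\cite{dark}. On the positive side, $AB\bar B$ is EXPSPACE-complete over $\N$~\cite{MPSS}. Bresolin, Sala, and Sciavicco~\cite{BSS} extended this result to $\ABBL$ over strongly discrete orders, by means of a doubly exponential small-model theorem, and observed that no further relation can be added there. The same logic is decidable over the class of all linear orders~\cite{BMSS}. Over finite orders there is room for exactly one more relation: $AB\bar B\bar A$ is Ackermann-complete and maximal decidable~\cite{MPS,Sch16}. The classification of HS fragments is by now complete for finite and for strongly discrete orders~\cite{finite,discrete}. In all these results a relation contributes both its box and its diamond. The two are distinguished in the study of Horn fragments~\cite{Horn}, but there the Boolean structure is restricted, and an operator may occur on both sides of an implication.

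\medskip

In this paper we ask how far the results of~\cite{BSS} extend when a new modality may occur with one polarity only. We keep all of $\ABBL$, write formulas in negation normal form, and add any set of the fourteen missing boxes and diamonds. Over finite orders, the decidable region turns out to reach well beyond $AB\bar B\bar A$. One can add \emph{all} the missing boxes, or \emph{all} the missing diamonds together with $[\bar A]$, and every set not contained in one of these two leads to undecidability. Both logics are $\Fww$-complete, and any single operator for a relation other than $\bar A$ already gives the lower bound. In particular, one such operator turns the doubly exponential bound on finite models into one that is not multiply recursive. Over infinite strongly discrete orders, the maximality of $\ABBL$ holds in a stronger form than was known: thirteen of the fourteen operators cause undecidability on their own, and the last one, $[\bar A]$, can be eliminated. Theorem~\ref{th:main} gives the full classification.

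\medskip

Our decision procedures follow the method of well-structured transition systems~\cite{FS}. Well-quasi-orders and faulty counter machines were applied to interval logics in~\cite{MPS,discrete}, and our treatment of boxes parallels work on metric and freeze temporal logics~\cite{OW06,OW07,DL}. The main difficulty lies with diamonds. They ask for witnesses both to the left and to the right in a row of the model, and such requests are not compatible with the subword order. We compare rows by surjections that respect the order of first preimages \emph{and} the order of last preimages. We prove that this is a well-quasi-order and bound its bad sequences. Orders that respect first occurrences only are used in algebra~\cite{AMM,SS17}, and the subsequence covers of~\cite{cover} are a coarser relative of our order.

\medskip

Section~\ref{sec:logic} defines the extensions and describes their models row by row. Section~\ref{sec:upper} proves the upper bounds, first for finite orders and then for $\N$. Section~\ref{sec:lower} proves the matching lower bounds and assembles the classification. Section~\ref{sec:concl} discusses some consequences.

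\section{The extensions of $\ABBL$}\label{sec:logic}

We first fix the languages and a normal form. We then turn satisfiability into a problem about a transition system on words.

\subsection{Syntax and semantics}

A linear order is \emph{strongly discrete} if any two of its points are at finite distance. Up to isomorphism, such an order is finite, or it is $\N$, $\Z$, or the order $\Z^-$ of the negative integers. All orders below are strongly discrete. An \emph{interval} is a pair $[x,y]$ with $x<y$. The relation $[x,y]\,R\,[x',y']$ is defined by
\[
\begin{array}{lll}
A:\ x'=y, & B:\ x'=x,\ y'<y, & D:\ x<x',\ y'<y,\\
L:\ y<x', & E:\ x<x',\ y'=y, & O:\ x<x'<y<y',
\end{array}
\]
and $\bar R$ is the inverse of $R$. A \emph{structure} assigns a set of propositional variables to each interval of an order. Formulas are built from literals, $\top$, and $\bot$ with $\wedge$, $\vee$, diamonds $\dia R$, and boxes $[R]$, which have their usual meaning. A structure is a \emph{model} of a formula if the formula holds at one of its intervals. The following identities hold, and so do their versions with boxes:
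\begin{equation}\label{eq:id}
\begin{array}{lll}
\dia D=\dia B\dia E, & \dia O=\dia E\dia{\bar B}, & \dia L=\dia A\dia A,\\
\dia{\bar D}=\dia{\bar B}\dia{\bar E}, & \dia{\bar O}=\dia B\dia{\bar E}, & \dia{\bar L}=\dia{\bar A}\dia{\bar A}.
\end{array}
\end{equation}

The logic $\ABBL$ has both operators for each of $A,B,\bar B,\bar L$, and hence for $L$. It is closed under negation, so we may write $\neg\alpha$ and $\alpha\to\beta$ when $\alpha$ is an $\ABBL$-formula. The missing relations are $\bar A$ and the six \emph{inner} relations $E,\bar E,D,\bar D,O,\bar O$. For a set $S$ of operators for these seven relations, $\ABBL+S$ is the logic in which the operators of $S$ are allowed as well. We put
\begin{align*}
\HSb&=\ABBL+\bigl(\{[\bar A]\}\cup\{[X]:X\text{ inner}\}\bigr),\\
\HSd&=\ABBL+\bigl(\{[\bar A],\dia{\bar A}\}\cup\{\dia X:X\text{ inner}\}\bigr).
\end{align*}
We call $S$ \emph{mixed} if it contains an inner box and a diamond. This happens exactly when $\ABBL+S$ is contained in neither of these two logics.

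Let $[G]\psi$ be the conjunction of all formulas $[R_1]\cdots[R_n]\psi$ with $0\le n\le4$ and $R_i\in\{A,B,\bar B,\bar L\}$, and let $\dia G$ be its dual. On an order with at least four points, $[G]\psi$ says that $\psi$ holds everywhere. Indeed, two steps lead from $[x,y]$ to every interval that does not start at $x-1$. If $x-2$ exists, the intervals starting at $x-1$ are reached through $[x-2,x-1]$. Otherwise they are reached through $[x+1,x+2]$ and $[x-1,x]$.

Formulas are monotone in their modal subformulas. Hence satisfiability over a given order is unchanged if we replace a modal subformula $\theta$ by a fresh variable $q$ and require that $q$ implies $\theta$ everywhere. The next two lemmas use this fact.

\begin{lemma}\label{lem:free}
Every formula of $\ABBL+(S\cup\{[\bar A]\})$ can be translated in polynomial time into a formula of $\ABBL+S$ that is satisfiable over the same orders with at least four points.
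\end{lemma}

\begin{proof}
Repeatedly replace an innermost subformula $[\bar A]\psi$ by a fresh $q$ and add the conjunct $[G]([A]\neg q\vee\psi)$.
\end{proof}

\begin{lemma}\label{lem:nf}
From a formula $\varphi$ of $\HSb$ or $\HSd$ one can compute, in elementary time, a formula $\xi$ of the same logic with the following properties. It mentions only the relations $A,\bar A,B,\bar B,E,\bar E$. Moreover, if $\mathbb O$ is $\{0,\dots,N\}$ or $\N$, then $\varphi$ is satisfiable over $\mathbb O$ if and only if $\xi$ holds at $[0,1]$ in some structure over $\mathbb O$.
\end{lemma}

\begin{proof}
At $[0,1]$, the formula $\exists\psi=\psi\vee\dia{\bar B}\psi\vee\dia A\psi\vee\dia{\bar B}\dia A\psi$ says that $\psi$ holds somewhere. Start from $\exists\varphi$, and use~\eqref{eq:id} to remove $[\bar L]$ and the operators for $D,\bar D,O,\bar O$. Then repeatedly replace an innermost subformula $\dia{\bar L}\psi$ by a fresh $q$ and add the conjunct
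\[
\neg\exists q\ \vee\ \exists\bigl(\psi\wedge[A]\neg q\wedge[B][A]\neg q\wedge\chi\wedge[\bar A]\chi\bigr),
\qquad\text{where }\chi=\neg q\wedge[B]\neg q\wedge[\bar B]\neg q.
\]
The second disjunct says that some $\psi$-interval ends strictly before every $q$-interval starts. If there are $q$-intervals, one of them has a least left endpoint. So the conjunct says precisely that $q$ implies $\dia{\bar L}\psi$ everywhere.
\end{proof}

\subsection{Atoms, colours, and rows}

Fix $\xi$ as in Lemma~\ref{lem:nf}. As in the compass structures of~\cite{MPSS,BSS}, we view $[x,y]$ as the point in column $x$ and row $y$ of a grid. An \emph{atom} is a set of subformulas of $\xi$ that contains neither $\bot$ nor a pair of opposite literals, contains both conjuncts of each of its conjunctions, and contains a disjunct of each of its disjunctions.

The colour of the point $(x,y)$ records its atom $T$, the sets $P$ and $U$ of the atoms below and above it in column $x$, and the set $K$ of the atoms in column $y$. A fifth component $Q$ lists pending atoms, as in the breakpoint construction of~\cite{MH}. It matters only over $\N$.

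\begin{definition}
A \emph{colour} is a tuple $(T,P,U,K,Q)$, consisting of an atom and four sets of atoms, such that:
\begin{itemize}
\item for $(R,X)\in\{(B,P),(\bar B,U),(A,K)\}$, if $[R]\psi\in T$ then $\psi$ is in every member of $X$, and if $\dia R\psi\in T$ then $\psi$ is in some member of $X$;
\item if $[\bar A]\psi$ is in some member of $K$, then $\psi\in T$.
\end{itemize}
A \emph{row} is a nonempty word of colours $(T_i,P_i,U_i,K,Q_i)$, $1\le i\le n$, with a common component $K$, such that:
\begin{itemize}
\item[(R1)] if $[E]\psi\in T_i$ (resp., $[\bar E]\psi\in T_i$), then $\psi\in T_j$ for all $j>i$ (resp., $j<i$);
\item[(R2)] if $\dia E\psi\in T_i$ (resp., $\dia{\bar E}\psi\in T_i$), then $\psi\in T_j$ for some $j>i$ (resp., $j<i$);
\item[(R3)] if $\dia{\bar A}\psi$ is in some member of $K$, then $\psi\in T_j$ for some $j$.
\end{itemize}
The row is \emph{initial} if $n=1$, $\xi\in T_1$, $P_1=\emptyset$, and no member of $\{T_1\}\cup U_1$ contains a formula $\dia{\bar A}\psi$. It is \emph{final} if $K$ and all the $U_i$ are empty.
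\end{definition}

Conditions (R2) and (R3) are vacuous for $\HSb$, and (R1) is vacuous for $\HSd$.

\subsection{Runs}

\begin{definition}
Let $u$ and $u'$ be rows of lengths $n$ and $n+1$, where the components of $u'$ are primed. There is a \emph{step} $u\to u'$ if:
\begin{itemize}
\item[(S1)] $P'_i=P_i\cup\{T_i\}$ and $U_i=U'_i\cup\{T'_i\}$ for $i\le n$;
\item[(S2)] $P'_{n+1}=\emptyset$ and $K=U'_{n+1}\cup\{T'_{n+1}\}$;
\item[(S3)] either $Q'_i=Q_i\setminus\{T'_i\}$ for all $i\le n$ and $Q'_{n+1}=\emptyset$ (a \emph{plain} step), or $Q_i=\emptyset$ for all $i\le n$ and $Q'_i=U'_i$ for all $i\le n+1$ (a \emph{reset}).
\end{itemize}
A \emph{run} is a sequence of rows connected by steps.
\end{definition}

For each of the two kinds of step, the definition consists of one condition on the pairs $(u_i,u'_i)$, the same for all $i\le n$, and one condition on the pair $(K,u'_{n+1})$. We call this property \emph{locality}.

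\begin{proposition}\label{prop:runs}
The formula $\xi$ holds at $[0,1]$ in some structure over $\{0,\dots,N\}$ if and only if there is a run $u_1\to\dots\to u_N$ from an initial to a final row. It holds at $[0,1]$ in some structure over $\N$ if and only if there is a run from an initial row with infinitely many resets.
\end{proposition}

\begin{proof}
Given a structure, let the atom of an interval be the set of subformulas true at it. Let $P$, $U$, and $K$ collect the atoms of its $B$-, $\bar B$-, and $A$-successors, and let $u_y$ list the colours of $[0,y],\dots,[y-1,y]$. Start with $Q=\emptyset$ and take a reset whenever (S3) allows it. All the conditions on rows and steps hold. After a reset there are finitely many pending atoms, and each occurs higher up in its column. Over $\N$, another reset therefore follows.

Conversely, given a run, attach to $[x,y]$ the $(x+1)$-th colour of $u_y$, and let the variables true at $[x,y]$ be those in its atom. By (S1) and (S2), $P$ is the set of atoms below the point, and $U$ contains all atoms above it. A member of $U$ that does not occur above the point stays in the $U$-component of that column in all later rows. In a finite run this contradicts finality. In an infinite run that atom enters $Q$ at the next reset and prevents any further reset. So $U$ is exactly the set of atoms above the point. By (S2) and finality, $K$ is then the set of atoms of the intervals starting at $y$.

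It follows by induction on $\psi$ that $\psi$ holds at each interval whose atom contains it. The definition of colours handles $A$, $B$, $\bar B$, and $[\bar A]$. Conditions (R1) and (R2) handle $E$ and $\bar E$. Condition (R3) handles $\dia{\bar A}$, which does not occur in the atoms of column $0$.
\end{proof}

\section{Deciding the satisfiability problem}\label{sec:upper}

In this section we prove a small-model theorem for $\HSb$ and $\HSd$ over finite orders, and then see what remains of it over $\N$. We begin with the order that replaces the compatibility relation of~\cite{BSS}. We write $u\sqsubseteq v$ if $u$ is a (scattered) subword of $v$, and $\lett(u)$ for the set of letters of $u$.

\begin{definition}
For words $u$ and $v$, we write $u\preceq v$ if there is a surjection $h$ from the positions of $v$ onto those of $u$ such that $v_i=u_{h(i)}$ for all $i$, and both $j\mapsto\min h^{-1}(j)$ and $j\mapsto\max h^{-1}(j)$ are increasing.
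\end{definition}

For example, $ab\preceq abab$ but $ab\not\preceq aba$. The two monotonicity conditions are equivalent to the following one:
\begin{itemize}
\item[$(*)$] for every $i$, each $j>h(i)$ has a preimage greater than $i$, and each $j<h(i)$ has a preimage smaller than $i$.
\end{itemize}
Since $(*)$ is preserved by composition, $\preceq$ is transitive. It is also reflexive, compatible with concatenation, and preserved by letter-to-letter morphisms. If $u\preceq v$, then $u\sqsubseteq v$ and $\lett(u)=\lett(v)$. Moreover, the first occurrences of the letters come in the same order in $u$ and in $v$, and so do the last occurrences.

\begin{lemma}\label{lem:insert}
Let $\lett(\alpha)=\lett(\beta)=\Delta$ and $\gamma,\delta\in\Delta^*$. If $\gamma\beta\alpha\gamma\sqsubseteq\delta$, then $\alpha\gamma\beta\preceq\alpha\delta\beta$.
\end{lemma}

\begin{proof}
Let $u=\alpha\gamma\beta$, and write $\delta=\delta_1\delta_2$ with $\gamma\beta\sqsubseteq\delta_1$ and $\alpha\gamma\sqsubseteq\delta_2$. Map the prefix $\alpha$ and the suffix $\beta$ of $\alpha\delta\beta$ identically to those of $u$. In $\delta_1$, map one occurrence of $\gamma\beta$ to the suffix $\gamma\beta$ of $u$, and map every other position to a position of the prefix $\alpha$ with the same letter. In $\delta_2$, map one occurrence of $\alpha\gamma$ to the prefix $\alpha\gamma$ of $u$, and map every other position to a position of the suffix $\beta$ with the same letter.

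The first preimages are the prefix $\alpha$ followed by the chosen occurrence of $\gamma\beta$. The last preimages are the chosen occurrence of $\alpha\gamma$ followed by the suffix $\beta$. Both sequences are increasing.
\end{proof}

The next lemma will bound the part of a row that has to be remembered. Its analogue for subsequence covers is proved in~\cite{cover}. Put $b(k)=4^{2^k}$.

\begin{lemma}\label{lem:short}
For every word $v$ with at most $k$ distinct letters, there is $u\preceq v$ with $|u|\le b(k)$.
\end{lemma}

\begin{proof}
Call a word \emph{reduced} if no shorter word is below it in $\preceq$. A shortest $u\preceq v$ is reduced, and factors of reduced words are reduced. We show by induction that a reduced word with $k$ distinct letters is shorter than $\ell_k=b(k)/4$. This is clear for $k=0$.

Let $k>0$ and $\ell=\ell_{k-1}$, so that $\ell_k=4\ell^2$. By induction, each factor of length $\ell$ contains all $k$ letters. Suppose that the word has length at least $4\ell^2$, and write it as $\alpha\delta\beta$ with $|\alpha|=|\beta|=\ell$. Then $\delta$ has $2\ell$ disjoint factors of length $\ell$, so $\beta\alpha\sqsubseteq\delta$. Lemma~\ref{lem:insert} gives $\alpha\beta\preceq\alpha\delta\beta$, a contradiction.
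\end{proof}

A sequence $w_0,w_1,\dots$ is \emph{bad} if there are no $i<j$ with $w_i\preceq w_j$. To bound bad sequences, we cover the words that are not above a given word by simpler sets, as is done for the subword order in~\cite{SS11}. Here the sets must also supply the contexts $\alpha$ and $\beta$ of Lemma~\ref{lem:insert}.

A \emph{pattern} over a finite alphabet $\Sigma$ is a sequence of \emph{items}, each of which is a letter or a \emph{star} $\Delta^*$ with $\emptyset\ne\Delta\subseteq\Sigma$. We read a pattern as a regular expression. A \emph{$\Delta$-guard} is a pattern whose set of letter items is $\Delta$ and whose stars have alphabets properly contained in $\Delta$. A pattern is \emph{guarded} if each of its stars $\Delta^*$ is immediately preceded, and immediately followed, by a segment that is a $\Delta$-guard. The \emph{rank} $\rho(\pi)<\omega^\omega$ of a pattern $\pi$ is the natural sum of the ordinals $\omega^{|\Delta|}$ over its stars. Put $s=3\cdot2^{|\Sigma|}$.

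\begin{lemma}\label{lem:patterns}
\leavevmode
\begin{enumerate}
\item Every $w\in\Sigma^*$ matches a guarded pattern over $\lett(w)$ with fewer than $s$ items.
\item If $u$ and $v$ match a guarded pattern $\pi$ and $u\not\preceq v$, then $v$ matches a guarded pattern of smaller rank with at most $|\pi|+2|u|s$ items.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\Delta=\lett(w)$. By induction on $|\Delta|$, we build a guarded pattern $\pi_w$ over $\Delta$ with at most $3(2^{|\Delta|}-1)$ items, whose set of letter items is $\Delta$. The empty word gets the empty pattern. Otherwise write $w=\alpha aw'$, where $\alpha a$ is the shortest prefix containing all of $\Delta$. If $w'$ misses a letter of $\Delta$, take $\pi_\alpha\,a\,\pi_{w'}$. If not, let $a'\beta$ be the shortest suffix of $w'$ containing all of $\Delta$, and take $\pi_\alpha\,a\,\Delta^*\,a'\,\pi_\beta$. Here $\pi_\alpha a$ and $a'\pi_\beta$ are $\Delta$-guards.

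(2) Fix factorizations of $u$ and $v$ along $\pi$, and let $\gamma_i$ and $\delta_i$ be their respective factors matching the $i$-th star $\Delta_i^*$. By repeatedly cutting off the shortest prefix that contains all of $\Delta_i$, write
\[
\delta_i=z_1a_1\cdots z_{t_i}a_{t_i}z_{t_i+1},
\]
where each $z_ja_j$ contains all of $\Delta_i$ and each $z_j$ misses a letter of $\Delta_i$.

Suppose that $t_i\ge2|u|$ for every $i$. Starting from $u$, replace the $\gamma_i$ by the $\delta_i$ one at a time, in order of non-increasing $|\Delta_i|$. When $\gamma_i$ is replaced, the stars in its two guards have not yet been treated. The guards therefore match words $\alpha$ and $\beta$ with alphabet $\Delta_i$ such that $\alpha\gamma_i\beta$ is a factor of $u$. The word $\gamma_i\beta\alpha\gamma_i\in\Delta_i^*$ has length at most $2|u|$, so it is a subword of $\delta_i$. By Lemma~\ref{lem:insert}, each replacement goes up in $\preceq$. Hence $u\preceq v$, against the hypothesis.

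So $t_i<2|u|$ for some $i$. Replace the $i$-th star by $\pi_{z_1}a_1\cdots\pi_{z_{t_i}}a_{t_i}\pi_{z_{t_i+1}}$. This is a guarded pattern over $\Delta_i$ with at most $2|u|s$ items, and its stars have alphabets properly contained in $\Delta_i$. Thus the rank decreases, and $v$ still matches. If the old star belonged to a $\Delta$-guard, then $\Delta_i\subsetneq\Delta$, and that segment is still a $\Delta$-guard. So the new pattern is guarded.
\end{proof}

We use the fast-growing function $F_{\omega^\omega}$, and the class $\Fww$ of problems decidable in time $F_{\omega^\omega}(p(n))$ for some multiply recursive $p$. An elementary overhead in time does not change this class, and its hard problems are not multiply recursive~\cite{Sch16}. The \emph{norm} of an ordinal is the largest coefficient occurring, at any depth, in its Cantor normal form. We need the following form of the length function theorem for ordinals (\cite[Theorem~3.3]{Sch14}, together with~\cite[Section~4]{Sch16}).
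\begin{itemize}
\item[(LF)] For every primitive recursive $g$ there is a multiply recursive $p$ with the following property. If $\omega^{\omega^\omega}>\alpha_0>\dots>\alpha_\ell$ and each $\alpha_i$ has norm at most $g(n+i)$, then $\ell\le F_{\omega^\omega}(p(n))$.
\end{itemize}

\begin{proposition}\label{prop:wqo}
Over a finite alphabet, every bad sequence is finite. Moreover, for every primitive recursive $g$ there is a multiply recursive $p$ such that every bad sequence over at most $n$ letters with $|w_i|\le g(n+i)$ has length at most $F_{\omega^\omega}(p(n))$.
\end{proposition}

\begin{proof}
We define finite sets $\mathcal P_i$ of guarded patterns such that each $w_j$ with $j\ge i$ matches a member of $\mathcal P_i$. Let $\mathcal P_0$ consist of all guarded patterns with at most $s$ items. To obtain $\mathcal P_{i+1}$, choose $\pi\in\mathcal P_i$ matched by $w_i$, and replace it by all guarded patterns of smaller rank with at most $|\pi|+2|w_i|s$ items. Lemma~\ref{lem:patterns} shows that these sets have the required property.

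Let $\alpha_i<\omega^{\omega^\omega}$ be the natural sum of the ordinals $\omega^{\rho(\pi)}$ for $\pi\in\mathcal P_i$. Then $\alpha_{i+1}<\alpha_i$, so the sequence is finite. A pattern in $\mathcal P_i$ has at most $M_i=s(1+2\sum_{j<i}|w_j|)$ items, so the norm of $\alpha_i$ is at most $(n+2^n+1)^{M_i}$. This is bounded by a primitive recursive function of $n+i$, and (LF) applies.
\end{proof}

\subsection{A small-model theorem for finite structures}

Let $n$ be the number of colours, which is elementary in $|\varphi|$. The two logics have opposite monotonicity properties. With boxes, columns can be deleted. With diamonds, they can be duplicated.

\begin{lemma}\label{lem:box}
Let $\xi\in\HSb$. If $v\to v'$ and $u$ is a nonempty subword of $v$, then there is a step $u\to u'$ of the same kind with $u'\sqsubseteq v'$. A nonempty subword of a final row is a final row.
\end{lemma}

\begin{proof}
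Condition (R1) and finality pass to subwords. Let $u'$ consist of the positions of $v'$ that were kept in $u$, followed by the last position of $v'$. Then $u\to u'$ by locality.
\end{proof}

\begin{lemma}\label{lem:dia}
Let $\xi\in\HSd$.
\begin{enumerate}
\item If $u\preceq v$, then $u$ is a row (resp., a final row) if and only if $v$ is.
\item If $u\to u'$ and $u\preceq v$, then there is a step $v\to v'$ of the same kind with $u'\preceq v'$.
\item If $v\to v'$ and $w'\preceq v'$, then there is a step $w\to w''$ with $w\preceq v$, $w'\preceq w''$, and $|w|\le b(n|w'|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The two words have the same letters, so only (R2) needs an argument. Let $h$ witness $u\preceq v$. By $(*)$, condition (R2) passes from $u$ to $v$. Conversely, let $v$ be a row, and let position $j$ of $u$ contain $\dia E\psi$. The position $i=\max h^{-1}(j)$ has a witness $i'>i$ for $\psi$. Since $\max h^{-1}(h(i'))>i$, we have $h(i')>j$, and $h(i')$ is a witness for $j$. The case of $\dia{\bar E}$ is symmetric.

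(2) With $h$ as above, put $v'_i=u'_{h(i)}$ for $i\le|v|$, and append the last letter of $u'$. Then $u'\preceq v'$. By~(1), $v$ and $v'$ are rows, and by locality $v\to v'$.

(3) Let $h$ witness $w'\preceq v'$, and let $t=|v|$. The word $(v_1,h(1))\cdots(v_t,h(t))$ has at most $n|w'|$ distinct letters. By Lemma~\ref{lem:short}, there is a word below it of length at most $b(n|w'|)$. Let $w$ and $r$ be the two projections of that word, and let $r'$ be $r$ followed by $h(t+1)$. Then
\[
w\preceq v\qquad\text{and}\qquad r'\preceq h(1)\cdots h(t+1).
\]
Let $w''$ be the image of $r'$ under the morphism $j\mapsto w'_j$. The same morphism sends $h(1)\cdots h(t+1)$ to $v'$, so $w''\preceq v'$. By~(1), $w$ and $w''$ are rows. Each pair $(w_i,w''_i)$ is one of the pairs $(v_k,v'_k)$, and $w''$ ends with the last letter of $v'$. By locality, $w\to w''$.

Finally, in $h(1)\cdots h(t+1)$ the first occurrences of $1,\dots,|w'|$ come in increasing order, and so do the last occurrences. The same is then true in $r'$. So the map $i\mapsto r'_i$ witnesses $w'\preceq w''$.
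\end{proof}

\begin{theorem}\label{th:small}
There is a multiply recursive $p$ such that every formula $\varphi$ of $\HSb$ or $\HSd$ with a finite model has one with at most $F_{\omega^\omega}(p(|\varphi|))+1$ points. Hence satisfiability over finite orders is in $\Fww$ for both logics.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nf} and Proposition~\ref{prop:runs}, it suffices to bound the length of a shortest run $u_1\to\dots\to u_N$ from an initial to a final row.

Consider $\HSb$. If $u_i\sqsubseteq u_j$ with $i<j$, then by Lemma~\ref{lem:box} the row $u_i$ reaches a final row in $N-j$ steps, which gives a shorter run. So $u_1,\dots,u_N$ is bad. As $|u_i|=i$, Proposition~\ref{prop:wqo} applies.

For $\HSd$ we go through the run backwards. Choose $w_0\preceq u_N$ with $|w_0|\le b(n)$. Given $w_i\preceq u_{N-i}$ with $i<N-1$, Lemma~\ref{lem:dia}(3) provides $w_{i+1}\preceq u_{N-i-1}$, of length at most $b(n|w_i|)$, with a step to a row above $w_i$. By induction and Lemma~\ref{lem:dia}(1,2), every word $v$ with $w_i\preceq v$ reaches a final row in $i$ steps. If $w_i\preceq w_j$ with $i<j$, then $u_{N-j}$ reaches a final row in $i$ steps, which again gives a shorter run. So $w_0,\dots,w_{N-1}$ is bad. The length of $w_i$ is bounded by a primitive recursive function of $n+i$, and Proposition~\ref{prop:wqo} applies.

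The decision procedure tries all structures within the bound.
\end{proof}

\subsection{Infinite structures}

Over $\N$ the two logics behave differently. For $\HSd$ there is still a counterpart of the compass generators of~\cite{BSS}. A \emph{generator} is a run $u_1\to\dots\to u_j$ from an initial row such that, for some $i<j$, we have $u_i\preceq u_j$ and there is a reset between $u_i$ and $u_j$.

\begin{theorem}\label{th:nat}
Satisfiability over $\N$ is in $\Sigma^0_1$ for $\HSd$, where it is equivalent to the existence of a generator. It is in $\Pi^0_1$ for $\HSb$.
\end{theorem}

\begin{proof}
Let $\xi\in\HSd$. In a run with infinitely many resets, the rows produced by the resets do not form a bad sequence, so some prefix of the run is a generator. Conversely, take a generator. By Lemma~\ref{lem:dia}(2), the segment from $u_i$ to $u_j$ can be repeated from $u_j$, with steps of the same kinds, and it ends in a row above $u_j$. Iterating gives a run with infinitely many resets.

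Now let $\xi\in\HSb$, and let $V_k$ be the set of rows from which there is a finite run with $k$ resets. We have $V_{k+1}\subseteq V_k$, and each $V_k$ is closed under nonempty subwords by Lemma~\ref{lem:box}. Choosing one row from each nonempty set $V_k\setminus V_{k+1}$ gives a bad sequence. Hence $V_k=V_{k+1}$ for some $k$. Every row of this set has a run that contains a reset and ends in the set again, so it has a run with infinitely many resets. Thus a run as in Proposition~\ref{prop:runs} exists if and only if every $V_k$ contains an initial row.

For a given $k$, this condition is decidable. By Lemma~\ref{lem:box}, a shortest run from an initial row with $k$ resets has the following property: there is a reset between any two rows $u_i\sqsubseteq u_j$ with $i<j$. The runs from initial rows that have this property and at most $k$ resets form a finitely branching forest with finitely many roots. By Proposition~\ref{prop:wqo} it has no infinite branch, so it is finite and can be searched.
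\end{proof}

\section{Complexity bounds to the satisfiability problem}\label{sec:lower}

All our lower bounds come from one construction. We lay out a sequence of words along the order, and use a single extra operator to compare each word with the next one. A diamond allows letters to be lost, and a box allows letters to be inserted.

\subsection{Copying a word with one operator}

Let $\f{unit}=[B]\bot$. We say that a point $z$ \emph{carries} the variables that hold at $[z,z+1]$. For a disjunction $t$ of variables, the formulas
\[
\f{beg}(t)=(\f{unit}\wedge t)\vee\dia B(\f{unit}\wedge t),\qquad
\f{end}(t)=\dia A(\f{unit}\wedge t)
\]
say that the left, respectively right, endpoint carries one of them. We use the letters of a finite alphabet as variables. A structure \emph{spells} a word if a set of consecutive points carries its letters in order, one each, and no other point carries a letter.

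\begin{lemma}\label{lem:spell}
From a nondeterministic automaton $\mathcal A$ one can compute in polynomial time three $\ABBL$-formulas with the following properties.
\begin{enumerate}
\item Each model of the first spells a finite word accepted by $\mathcal A$. Each nonempty accepted word is spelled by a finite model.
\item Each model of the second spells an $\omega$-word accepted by $\mathcal A$ as a B\"uchi automaton. Each such word is spelled by a model over $\N$ and by a model over $\Z$.
\item The third is like the second, with the word read from right to left and with $\Z^-$ in place of $\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conjunct $\dia G\dia B\dia B\top$ provides four points, so that $[G]$ is universal. Require each unit interval to have exactly one \emph{tag}, which is a transition of $\mathcal A$ or one of two blanks $\lambda,\lambda'$. It has the letter read by that transition, if any, and no other letter. Require $\lambda$ to occur. The allowed pairs of consecutive tags are $\lambda\lambda$; $\lambda e$, for $e$ leaving an initial state; $ee'$, for consecutive transitions; $e\lambda'$, for $e$ entering an accepting state; and $\lambda'\lambda'$. Any other pair $tt'$ is excluded by $[G]\neg(\f{unit}\wedge t\wedge\f{end}(t'))$.

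For (1), require $\lambda'$ to occur. For (2), add $[G]\dia A\f{end}(\f{acc})$, where $\f{acc}$ is the disjunction of the transitions entering accepting states. For (3), reverse the allowed pairs and add $[G]\dia{\bar L}(\f{unit}\wedge\f{acc})$.
\end{proof}

Let $\Gamma$ be a finite alphabet with $\$\notin\Gamma$. A \emph{body} is a finite word $w$ whose letters are pairs $a/a'$ with $a,a'\in\Gamma\cup\{\varepsilon\}$. The words $\inw(w)$ and $\outw(w)$ are the concatenations of its first and of its second components. The \emph{block} of $w$ is $\#\,{\vdash}\,w\,{\dashv}$, where the marker $\#$ counts as $\varepsilon/\varepsilon$ and the markers $\vdash$ and $\dashv$ count as $\$/\$$. A \emph{layout} is a finite or infinite concatenation of blocks in which every letter is annotated with the \emph{phase} of its block. Phases are integers modulo $3$, and they increase by one from each block to its right neighbour.

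In a structure that spells a layout, a point is a \emph{target} if the first component of its letter is not $\varepsilon$, and a \emph{source} if the second is not. So the targets of the block of $w$ spell $\$\,\inw(w)\,\$$, and its sources spell $\$\,\outw(w)\,\$$.

With each of the thirteen missing operators $\mu\ne[\bar A]$ we associate a relation $R_\mu$ on $\Gamma^*$. Here $v^{\mathrm r}$ is the reverse of $v$, and $|v|_a$ is the number of occurrences of $a$ in $v$.
\[
\begin{array}{l|l}
\mu & u\,R_\mu\,v\\\hline
[E],\ [\bar E],\ [D],\ [\bar D] & u\sqsubseteq v\\
{}[O],\ [\bar O] & u\sqsubseteq v^{\mathrm r}\\
\dia E,\ \dia{\bar E},\ \dia D,\ \dia{\bar D} & v\sqsubseteq u\\
\dia O,\ \dia{\bar O} & v^{\mathrm r}\sqsubseteq u\\
\dia{\bar A} & |v|_a\le|u|_a\text{ for all }a\in\Gamma
\end{array}
\]

\begin{lemma}\label{lem:copy}
For each such $\mu$ there is a formula $\Theta_\mu$ of $\ABBL+\{\mu\}$, of size polynomial in $|\Gamma|$ and with one fresh variable $m$, that has the following property. In a structure that spells a layout, $m$ can be interpreted so that $\Theta_\mu$ holds if and only if $\outw(w)\,R_\mu\,\inw(w')$ whenever a block with body $w$ has a right neighbour with body $w'$.
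\end{lemma}

\begin{proof}
We write $\f{ph}_c$, $\f{src}$, $\f{tgt}$, $\f{in}_a$, and $\f{out}_a$ for the disjunctions of the letters that have phase $c$, mark sources, mark targets, have first component $a$, and have second component $a$, respectively. The formula
\[
\f{link}=\bigvee_c\bigl(\f{beg}(\f{ph}_c)\wedge\f{end}(\f{ph}_{c+1})\wedge[B]\neg\f{end}(\f{ph}_{c+2})\bigr)
\]
holds exactly at the intervals that go from a block to the next one. Every $\Theta_\mu$ has the conjunct
\[
[G]\Bigl(m\to\f{link}\wedge[B]\neg m\wedge\bigvee_{a\in\Gamma\cup\{\$\}}\bigl(\f{beg}(\f{out}_a)\wedge\f{end}(\f{in}_a)\bigr)\Bigr).
\]
It says that the $m$-intervals are the \emph{arrows} $[x,f(x)]$ of a partial function $f$, which sends sources to targets with the same symbol in the next block. Let $m_c=m\wedge\f{beg}(\f{ph}_c)$. For a formula $\theta$, put
\[
\theta^+=\dia B\theta\wedge[B][B]\neg\theta,\qquad
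\theta^-=\dia{\bar B}\theta\wedge[\bar B][\bar B]\neg\theta.
\]
Suppose that in column $x$ the formula $\theta$ holds just at $[x,t]$, where $t$ is a target in the block after that of $x$. In this column, $\theta^+$ then holds just at $[x,t+1]$, and $\theta^-$ just at $[x,t-1]$. Both intervals exist: $t$ carries a letter, and $t-1$ is in the block of $t$ because of the marker $\#$. Distinct blocks of equal phase are at least three blocks apart. Hence, if $x$ has phase $c$, an $m_c$-interval that is in an inner relation with $[x,t\pm1]$ starts in the block of $x$.

\medskip\noindent\textsc{Boxes.}
We require $f$ to be defined on all sources of each block that has a right neighbour:
\[
[G]\bigl(\f{link}\wedge\f{beg}(\f{src})\to m\vee\dia Bm\vee\dia{\bar B}m\bigr).
\]
For $[D]$ we add $\bigwedge_c[G](m_c^+\to[D]\neg m_c)$. For sources $x,x'$ of one block, $[x,f(x)+1]\,D\,[x',f(x')]$ holds exactly when $x<x'$ and $f(x')\le f(x)$. So the conjunct says that $f$ is strictly increasing on each block.

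For $[O]$ we add $\bigwedge_c[G](m_c^-\to[O]\neg m_c)$ instead. For sources $x,x'$ of one block, $[x,f(x)-1]\,O\,[x',f(x')]$ holds exactly when $x<x'$ and $f(x)\le f(x')$. So this conjunct says that $f$ is strictly decreasing on each block. In both cases, a suitable $f$ exists if and only if $R_\mu$ holds between all neighbouring blocks.

For $[\bar D]$ and $[\bar O]$ we use the equivalence of $[G](\alpha\to[X]\neg\beta)$ and $[G](\beta\to[\bar X]\neg\alpha)$. For $[E]$ and $[\bar E]$ we rewrite $[D]$ and $[\bar D]$ by~\eqref{eq:id}.

\medskip\noindent\textsc{Inner diamonds.}
Fix a block, and let $t_1<\dots<t_k$ be the targets of its right neighbour. Put
\begin{align*}
\f{up}&=\f{link}\wedge\f{end}(\f{tgt})\wedge\dia Bm\wedge[B]\neg(\f{end}(\f{tgt})\wedge\dia Bm),\\
\f{down}&=\f{link}\wedge\f{end}(\f{tgt})\wedge\dia{\bar B}m\wedge[\bar B]\neg(\f{end}(\f{tgt})\wedge\dia{\bar B}m).
\end{align*}
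If $f(x)=t_j$, then in column $x$ these formulas hold just at $[x,t_{j+1}]$ and at $[x,t_{j-1}]$, respectively. They hold nowhere in the column if that target does not exist or if $f(x)$ is undefined. For $X\in\{D,\bar O,\bar D,O\}$ we add
\[
[G]\bigl(\f{link}\wedge\f{beg}(e)\wedge\f{end}(e')\to m\bigr)\ \wedge\
\bigwedge_c[G]\bigl(\theta\wedge\f{beg}(\f{ph}_c)\to\dia Xm_c\bigr),
\]
where $e$, $e'$, and $\theta$ are given in the next table. The first conjunct provides an arrow from the marker $e$ of the block to the marker $e'$ of its neighbour. The last column shows what the second conjunct demands of each $x$ with $f(x)=t_j$. In it, $x'$ ranges over the block of $x$.
\[
\begin{array}{c|cc|c|l}
X&e&e'&\theta&\text{demand}\\\hline
D&\vdash&\vdash&\f{up}^+&\text{if }j<k\text{, some }x'>x\text{ has }f(x')\le t_{j+1}\\
\bar O&\dashv&\vdash&\f{up}^+&\text{if }j<k\text{, some }x'<x\text{ has }f(x')\le t_{j+1}\\
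\bar D&\dashv&\dashv&\f{down}^-&\text{if }j>1\text{, some }x'<x\text{ has }f(x')\ge t_{j-1}\\
O&\vdash&\dashv&\f{down}^-&\text{if }j>1\text{, some }x'>x\text{ has }f(x')\ge t_{j-1}
\end{array}
\]

Suppose that the formula holds, and take $X=D$. Start from the first source, which is sent to $t_1$, and follow the demands. This gives an increasing sequence of sources, along which the index of the target grows by at most one at each step. The block is finite, so the sequence stops, and it can stop only at index $k$. For each $j$, the first source of the sequence whose index is at least $j$ has index exactly $j$. These sources are preimages of $t_1,\dots,t_k$, arranged from left to right. Hence $\inw(w')\sqsubseteq\outw(w)$.

The same argument gives preimages of $t_1,\dots,t_k$ from right to left for $\bar O$. It gives preimages of $t_k,\dots,t_1$ from right to left for $\bar D$, and from left to right for $O$. In each case $R_\mu$ holds.

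Conversely, suppose that $R_\mu$ holds. Choose a symbol-preserving injection of the targets into the sources, increasing for $D,\bar D$ and decreasing for $O,\bar O$, and let $f$ be its inverse. The symbol $\$$ occurs only at the two ends, so the first conjunct holds. Each demand is met by the preimage of $t_{j+1}$ or of $t_{j-1}$.

For $\dia E$ and $\dia{\bar E}$ we rewrite $\dia D$ and $\dia{\bar D}$ by~\eqref{eq:id}.

\medskip\noindent\textsc{The diamond $\dia{\bar A}$.}
We add $[G](\f{link}\wedge\f{end}(\f{tgt})\to[A]\dia{\bar A}m)$. It says that $f$ is onto the targets of each block that has a left neighbour. Such an $f$ exists if and only if, for each symbol, the neighbour has at least as many sources as the block has targets.
\end{proof}

A sequence of bodies $w_0,w_1,\dots$ has two layouts of interest, in both of which the block of $w_0$ has phase $0$. The \emph{forward} layout lists the blocks from left to right. On it, $\Theta_\mu$ expresses $\outw(w_i)\,R_\mu\,\inw(w_{i+1})$ for all $i$. The \emph{backward} layout first exchanges the two components of every letter, and then lists the blocks from right to left, each block being still written from left to right. On it, $\Theta_\mu$ expresses $\inw(w_{i+1})\,R_\mu\,\outw(w_i)$ for all $i$.

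\subsection{Reductions}

A \emph{lossy channel system} is a finite automaton with one queue over $\Gamma$. A transition $!a$ appends $a$ to the queue, and a transition $?a$ removes $a$ from its head. Between transitions, the content of the queue may be replaced by any subword. Deciding whether a given state is reachable from the initial state and the empty queue is $\Fww$-complete~\cite{CS,Sch16}.

\begin{theorem}\label{th:hard}
For each box or diamond $\mu$ of an inner relation, satisfiability of $\ABBL+\{\mu\}$ over finite orders is $\Fww$-hard. Consequently, no multiply recursive function of the size of a formula bounds the size of its least finite model.
\end{theorem}

\begin{proof}
Let $C=\{a/a:a\in\Gamma\}$. The bodies of a transition $!a$ are the words in $C^*(\varepsilon/a)$, and those of $?a$ are the words in $(a/\varepsilon)C^*$. A \emph{trace} consists of the empty body $w_0$, followed by bodies of the transitions along a path from the initial state to the given state. That state is reachable if and only if some trace satisfies $\inw(w_{i+1})\sqsubseteq\outw(w_i)$ for all $i$.

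Use forward layouts if $\mu$ is a diamond, and backward layouts if it is a box. If the relation of $\mu$ is $O$ or $\bar O$, first reverse every body with an odd index. In all cases, $\Theta_\mu$ expresses the condition above. The layouts of traces are accepted by an automaton of polynomial size, which stores the current transition, the position in the expression for its block, and the index modulo $6$. The conjunction of $\Theta_\mu$ with the formula of Lemma~\ref{lem:spell}(1) has a finite model if and only if the state is reachable.

A multiply recursive bound on models would give a multiply recursive decision procedure, which an $\Fww$-hard problem does not have.
\end{proof}

A \emph{counter machine} is a nondeterministic finite automaton whose transitions increment a counter, decrement a positive counter, or test a counter for zero. A \emph{computation} is a path from the initial state together with valuations $\mathbf n'_0=\mathbf 0$ and $\mathbf n_i,\mathbf n'_i$ for $i\ge1$, such that the $i$-th transition takes $\mathbf n_i$ to $\mathbf n'_i$. It is \emph{exact}, \emph{lossy}, or \emph{gainy} if, for all $i$, we have $\mathbf n_{i+1}=\mathbf n'_i$, $\mathbf n_{i+1}\le\mathbf n'_i$, or $\mathbf n_{i+1}\ge\mathbf n'_i$, respectively. It is \emph{recurrent} if it visits accepting states infinitely often. We use the following known results about the existence of computations of a given machine:
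\begin{itemize}
\item a finite exact one that ends in an accepting state: $\Sigma^0_1$-complete (see~\cite[Theorem~2.9]{DL});
\item a recurrent exact one: $\Sigma^1_1$-complete~\cite{AH};
\item a recurrent lossy one: $\Sigma^0_1$-complete~\cite{Mayr,cheat};
\item a recurrent gainy one: $\Pi^0_1$-complete (\cite[Theorem~2.9]{DL}, following~\cite{OW06}).
\end{itemize}

\begin{theorem}\label{th:undec}
\leavevmode
\begin{enumerate}
\item Let $\mu\ne[\bar A]$ be one of the missing operators. Then $\ABBL+\{\mu\}$ is undecidable over every class of strongly discrete orders that has an infinite member. Over $\N$, it is $\Sigma^0_1$-hard if $\mu$ is a diamond and $\Pi^0_1$-hard if $\mu$ is a box.
\item If $S$ is mixed, then $\ABBL+S$ is $\Sigma^0_1$-hard over finite orders and $\Sigma^1_1$-hard over $\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma=\{a_1,\dots,a_k\}$ be the set of counters of a machine. We encode valuations by palindromes, so that reversal plays no role:
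\[
\f{pal}(\mathbf n)=a_1^{\mathbf n(a_1)}\cdots a_k^{\mathbf n(a_k)}\,a_k^{\mathbf n(a_k)}\cdots a_1^{\mathbf n(a_1)}.
\]
A body of a transition contains each letter $a_j/a_j$ an even number of times. For an increment of $a$, it also contains exactly two letters $\varepsilon/a$. For a decrement of $a$, it also contains exactly two letters $a/\varepsilon$. For a zero test of $a$, it contains no letter $a/a$. No other letters occur, and the order is arbitrary. A trace consists of the empty body followed by bodies of the transitions along a path from the initial state.

Halving the numbers of letters in $\inw(w_i)$ and $\outw(w_i)$ turns a trace into a computation. Conversely, each computation comes from a trace with $\inw(w_i)=\f{pal}(\mathbf n_i)$ and $\outw(w_i)=\f{pal}(\mathbf n'_i)$. If $\mu$ is a diamond, then $u\,R_\mu\,v$ implies $|v|_a\le|u|_a$ for all $a$. If $\mu$ is a box, it implies the opposite inequalities. For words of the form $\f{pal}(\mathbf n)$, these implications are equivalences. By Lemma~\ref{lem:copy}, the traces whose layout admits $\Theta_\mu$ therefore give exactly the following computations:
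\[
\begin{array}{l|cc}
&\text{forward layout}&\text{backward layout}\\\hline
\mu\text{ a diamond}&\text{lossy}&\text{gainy}\\
\mu\text{ a box}&\text{gainy}&\text{lossy}
\end{array}
\]

(1) The forward layouts of traces along recurrent paths are accepted by a computable B\"uchi automaton. Conjoin $\Theta_\mu$ with the formula of Lemma~\ref{lem:spell}(2). If the result has any model, there is a recurrent computation of the kind shown in the table. If there is such a computation, the result has models over $\N$ and over $\Z$. This proves the bounds over $\N$, and undecidability for every class that contains a copy of $\N$ or of $\Z$. For a class that contains a copy of $\Z^-$, use backward layouts and Lemma~\ref{lem:spell}(3).

(2) Choose an inner box $\mu$ and a diamond $\nu$ in $S$, and form $\Theta_\mu\wedge\Theta_\nu$ with two distinct fresh variables. A trace whose forward layout admits this formula gives a computation that is both lossy and gainy, hence exact. Conversely, the layout of the palindromic trace of an exact computation admits both conjuncts. It remains to apply Lemma~\ref{lem:spell}(1) to finite accepting paths, and Lemma~\ref{lem:spell}(2) to recurrent paths.
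\end{proof}

We can now state the classification.

\begin{theorem}\label{th:main}
Let $S$ be any of the $2^{14}$ sets of operators for $\bar A,E,\bar E,D,\bar D,O,\bar O$. Satisfiability of $\ABBL+S$ is complete for the following classes.
\begin{center}
\begin{tabular}{l|r|c|c}
$S$ & sets & finite orders & $\N$\\\hline
contained in $\{[\bar A]\}$ & $2$ & EXPSPACE & EXPSPACE\\
has $\dia{\bar A}$ and no inner operator & $2$ & Ackermann & $\Sigma^0_1$\\
has an inner diamond and no inner box & $252$ & $\Fww$ & $\Sigma^0_1$\\
has an inner box and no diamond & $126$ & $\Fww$ & $\Pi^0_1$\\
mixed & $16002$ & $\Sigma^0_1$ & $\Sigma^1_1$
\end{tabular}
\end{center}
In particular, $\HSb$ and $\HSd$ are the only maximal ones among these logics that are decidable over finite orders. Outside the first line, satisfiability is undecidable over every class of strongly discrete orders that has an infinite member.
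\end{theorem}

\begin{proof}
Orders with at most three points can be checked directly. By Lemma~\ref{lem:free}, the first line then reduces to the known results on $\ABBL$~\cite{BSS,finite,discrete}. By the same lemma and~\eqref{eq:id}, the second line over finite orders is the known result on $AB\bar B\bar A$~\cite{MPS,Sch16}. The other upper bounds in lines two to four are Theorems~\ref{th:small} and~\ref{th:nat}. For the last line, finite structures can be enumerated, and the existence of a model over $\N$ is a $\Sigma^1_1$ statement. The remaining lower bounds, and the final claim, are Theorems~\ref{th:hard} and~\ref{th:undec}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We classified the extensions of $\ABBL$ by individual boxes and diamonds. Over finite orders, undecidability needs one operator that prevents losses and another that prevents insertions. Either kind alone can be added for all of Allen's relations at once. Over infinite strongly discrete orders, the decidability result of~\cite{BSS} extends to the eliminable operator $[\bar A]$ and to no other. Its method stops at an identifiable point over $\N$. With diamonds, finite generators still exist, but by Theorem~\ref{th:undec} their size has no computable bound. With an inner box, satisfiability is not recursively enumerable, so no effectively checkable notion of finite generator can capture it.

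The logic $\HSb$ also expresses three of Shoham's proposition types~\cite{Shoham}. A variable $q$ is downward-hereditary if $[G](q\to[B]q\wedge[E]q)$ holds, gestalt if $[G](q\to[B]\neg q\wedge[E]\neg q\wedge[D]\neg q)$ holds, and solid if $[G](q\to[O]\neg q)$ holds. Hence $\ABBL$ with any number of such variables is decidable over finite orders. We leave open the corresponding classification over dense orders, where neither our runs nor our encodings apply, and the classification for base logics weaker than $\ABBL$.

\end{document}
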